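\documentclass[reqno]{amsart}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}

\title[A short proof that one hidden neuron suffices]{A short proof that one hidden neuron suffices to approximate any continuous univariate function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guliyev and Ismailov proved that, for a suitable smooth, sigmoidal, almost monotone activation function, networks with a single hidden neuron are dense in $C[a,b]$. Their activation function is glued together from rescaled copies of all polynomials with rational coefficients. We prove the same theorem without polynomials. We prescribe the activation function on a discrete set and join neighboring points of its graph by one fixed smooth step. All the required properties can then be read off from the prescribed values, and uniform continuity takes the place of the Weierstrass theorem. The method also gives short algorithms for the activation function and for the parameters of the network.
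\end{abstract}

\maketitle

\section{Introduction}

A neural network is usually made more accurate by making it larger. For specially designed activation functions this is unnecessary, and in one variable even the smallest network will do. The aim of this note is to give a short proof of this fact from first principles.

With one real input and one hidden layer of $r$ \emph{neurons}, a feedforward network has the output
\begin{equation} \label{eq:network}
  c_0 + \sum_{i=1}^{r} c_i \sigma(w_i t - \theta_i).
\end{equation}
Its parameters are the \emph{weights} $w_i$, the \emph{thresholds} $\theta_i$ and the coefficients $c_i$. The \emph{activation function} $\sigma \colon \mathbb{R} \to \mathbb{R}$ is called \emph{sigmoidal} if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

Cybenko \cite{Cybenko} and Funahashi \cite{Funahashi} obtained the classical density theorems for sigmoidal networks. Leshno, Lin, Pinkus and Schocken \cite{Leshno} showed that, among continuous activation functions, density fails only for polynomials. In these results $r$ is unbounded. Maiorov and Pinkus \cite{Maiorov} found an activation function for which a network of fixed size is enough, by storing a countable dense family of functions in different parts of its graph.

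Guliyev and Ismailov \cite{GI} proved that one may take $r = 1$ in (\ref{eq:network}), with a weight that depends only on the interval and with $\sigma$ smooth, sigmoidal and almost monotone. They rescale each polynomial with rational coefficients so that it fits between an auxiliary curve and the line $y = 1$, place these pieces on disjoint intervals, and appeal to the Weierstrass theorem. The pieces must then be connected in a $C^\infty$ manner without leaving the admissible region, and a left tail must be attached. This is carried out in \cite[Section 3]{GI}, where the width of each transition zone is determined from a bound for the derivative of the adjacent polynomial. The later treatments \cite{GI2, GI3, Notes} use the same scheme with monic polynomials. Shorter arguments, again based on polynomials, are found in \cite{Ismailov} and \cite[Section 3.2]{Petersen}, but their activation functions are neither sigmoidal nor almost monotone.

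Other authors work with finitely many sampled values of the target function. Yarotsky \cite{Yarotsky} and Beknazaryan \cite{Beknazaryan} fit such values by means of irrational windings of a torus, using several hidden layers. Closest to the present note is the work of Cheng, Wang and Wang \cite{Cheng}, whose activation function lists all finite strings of digits. That function is piecewise constant and unbounded, and is used in networks with two hidden layers.

We also store finite strings of numbers, and we let $\sigma$ pass from each number to the next along one fixed smooth monotone step. The step is flat at both ends, so smoothness is automatic. It is monotone, so any bound satisfied by two neighboring values holds between them as well. This one observation gives the limits of $\sigma$, its almost monotonicity and the approximation property. No approximation theorem or derivative estimate is used, and the stored pieces, the gaps and the left tail are all given by the same formula.

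Section 2 contains the complete proof. Sections 3 and 4 are not needed for it; they show that the algorithmic part of \cite{GI} can be shortened in the same way.

\section{The theoretical result}

Let $\lambda > 0$. As in \cite{GI}, a function is \emph{$\lambda$-strictly increasing} on an interval if it differs there by at most $\lambda$ from some strictly increasing function.

Let $S$ be the standard smooth step: $S(0) = 0$, $S(1) = 1$ and
\begin{equation*}
  S(x) = \frac{e^{-1/x}}{e^{-1/x} + e^{-1/(1-x)}}, \quad 0 < x < 1.
\end{equation*}
It is strictly increasing and infinitely differentiable on $[0,1]$, and all its derivatives of positive order vanish at $0$ and $1$.

We prove the main theorem of \cite{GI} in its original form.

\begin{theorem}[Guliyev and Ismailov] \label{thm:main}
Let $\alpha, \lambda > 0$. There is a sigmoidal function $\sigma \in C^{\infty}(\mathbb{R})$, strictly increasing on $(-\infty, \alpha)$ and $\lambda$-strictly increasing on $[\alpha, +\infty)$, such that whenever $a < b$, $f \in C[a,b]$ and $\varepsilon > 0$, one can find $c_0, c_1, \theta \in \mathbb{R}$ with
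\begin{equation} \label{eq:main}
  \left| f(t) - c_1 \sigma\left( \frac{\alpha}{b-a}\, t - \theta \right) - c_0 \right| < \varepsilon, \quad t \in [a,b].
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $\lambda < 1$. We may also assume that $\alpha = 1$, since the general case follows on replacing $\sigma(t)$ by $\sigma(t/\alpha)$ and $\theta$ by $\alpha\theta$.

Arrange in a sequence all the tuples $(r_0, \ldots, r_N)$, $N \ge 1$, of rational numbers from $(0,1)$. Put
\begin{equation} \label{eq:nodes}
\begin{aligned}
  \sigma(k) &= 2^{k-1}(1-\lambda), & k &= 1, 0, -1, \ldots, \\
  \sigma\left( 2n + \frac{j}{N} \right) &= 1 - \frac{\lambda r_j}{n}, & j &= 0, \ldots, N,
\end{aligned}
\end{equation}
where $n = 1, 2, \ldots$ and $(r_0, \ldots, r_N)$ is the $n$-th tuple. Call the arguments in (\ref{eq:nodes}) \emph{nodes}. They include all integers, and a bounded interval contains only finitely many of them. Between consecutive nodes $p < q$ put
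\begin{equation} \label{eq:join}
  \sigma(t) = \sigma(p) + \bigl( \sigma(q) - \sigma(p) \bigr)\, S\left( \frac{t-p}{q-p} \right).
\end{equation}

At each node $\sigma$ is continuous and all its one-sided derivatives vanish, so $\sigma \in C^{\infty}(\mathbb{R})$. By (\ref{eq:join}), $\sigma$ is monotone between consecutive nodes, and strictly so if its values at them differ. Hence it inherits the following properties from the values (\ref{eq:nodes}): it tends to $0$ at $-\infty$ and to $1$ at $+\infty$, it is strictly increasing on $(-\infty, 1]$, and it maps $[1, +\infty)$ into $[1-\lambda, 1)$. The strictly increasing function $1 - \lambda/t$ maps $[1, +\infty)$ into the same interval, so $\sigma$ is $\lambda$-strictly increasing on $[1, +\infty)$.

Now let $f$ and $\varepsilon$ be given, and set $g(x) = f(a + (b-a)x)$, $x \in [0,1]$. Since $c_0$ and $c_1$ absorb affine changes of the values of $f$ and $\varepsilon$ is arbitrary, we may assume that $0 < g < 1$. Choose $N$ so that $|g(x) - g(y)| < \varepsilon/2$ whenever $|x - y| \le 1/N$. For $j = 0, \ldots, N$ choose a rational $r_j \in (0,1)$ within $\varepsilon/2$ of $g(j/N)$, and let $n$ be the index of the tuple $(r_0, \ldots, r_N)$. The function
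\begin{equation*}
  G(x) = \frac{n}{\lambda} \bigl( 1 - \sigma(x + 2n) \bigr)
\end{equation*}
satisfies $G(j/N) = r_j$. Thus for $x \in [j/N, (j+1)/N]$, $0 \le j < N$, the value $G(x)$ lies between $r_j$ and $r_{j+1}$. Both of these numbers differ from $g(x)$ by less than $\varepsilon$, and therefore so does $G(x)$. With $x = (t-a)/(b-a)$, this is (\ref{eq:main}) for $c_0 = -c_1 = n/\lambda$ and $\theta = a/(b-a) - 2n$.
\end{proof}

\begin{remark}
Placing a countable family along the real axis and recovering its members by translation is the idea of \cite{Maiorov} and \cite{GI}, and it goes back to Birkhoff's universal entire function \cite{Birkhoff}. The last paragraph of the proof is the familiar argument for the density of broken lines with rational vertices. A smooth step appears in \cite{GI} too, as a cut-off for the polynomials. The simplification comes from building the whole of $\sigma$ out of such steps, which leaves nothing to extend or cut off.
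\end{remark}

\section{Algorithmic construction of the activation function}

The smoothness, limits and monotonicity properties of $\sigma$ were derived only from the condition $0 < r_j < 1$. They therefore hold for any sequence of tuples with entries in $(0,1)$. Here we choose a sequence that can be read directly from binary expansions, and in Section 4 we prove that it still gives (\ref{eq:main}). We keep the assumptions $\alpha = 1$ and $\lambda < 1$.

\textbf{Step 1.} \textit{The $n$-th tuple.}

For $n \ge 1$ write $n + 1 = (1 d_1 \ldots d_N)_2$ in binary. Reading the digit $1$ as a step up and the digit $0$ as a step down, define
\begin{equation} \label{eq:walk}
  s_j := \sum_{i=1}^{j} (2 d_i - 1), \qquad r_j := \frac{1}{2} - \frac{s_j}{3N}, \qquad j = 0, \ldots, N.
\end{equation}
Since $|s_j| \le N$, we have $0 < r_j < 1$.

\textbf{Step 2.} \textit{The nodes adjacent to a point $t$.}

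If $\lfloor t \rfloor = 2n$ for some $n \ge 1$, take $N$ from Step 1 and put $p := \lfloor Nt \rfloor / N$, $q := p + 1/N$. Otherwise put $p := \lfloor t \rfloor$, $q := p + 1$.

\textbf{Step 3.} \textit{The value $\sigma(t)$.}

Find $\sigma(p)$ and $\sigma(q)$ from (\ref{eq:nodes}) and (\ref{eq:walk}), and apply (\ref{eq:join}).

\section{The algorithm for finding the parameters of the network}

Let $\sigma$ be the function of Section 3, and let $f \in C[a,b]$ and $\varepsilon > 0$. Put $g(x) := f(a + (b-a)x)$ and $\delta := \varepsilon/3$. We follow the graph of $g$ by a path that moves up by $\delta$ when it is below the graph and down by $\delta$ when it is above. This rule is known in signal processing as delta modulation. Paths of this kind were used by Kolmogorov and Tikhomirov \cite{Kolmogorov} to compute the entropy of Lipschitz classes, and differences of neighboring values are encoded in a threshold in \cite{Cheng}.

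\textbf{Step 1.} \textit{The number of digits.}

Choose $N \ge 1$ so that $|g(x) - g(y)| < \delta$ whenever $|x - y| \le 1/N$. If $f$ has Lipschitz constant $L$, one can take
\begin{equation} \label{eq:N}
  N := \left\lfloor \frac{3L(b-a)}{\varepsilon} \right\rfloor + 1.
\end{equation}

\textbf{Step 2.} \textit{The digits.}

Write $e_j := g(j/N) - g(0) - \delta s_j$, where $s_j$ is given by (\ref{eq:walk}) and so depends only on $d_1, \ldots, d_j$. For $j = 0, \ldots, N-1$ in turn, put $d_{j+1} := 1$ if $e_j \ge 0$ and $d_{j+1} := 0$ otherwise.

Then $|e_j| < 2\delta$ for $j = 0, \ldots, N$. Indeed, $e_0 = 0$ and
\begin{equation*}
  e_{j+1} = \bigl[ e_j - \delta(2d_{j+1} - 1) \bigr] + \bigl[ g((j+1)/N) - g(j/N) \bigr].
\end{equation*}
If $|e_j| < 2\delta$, the first bracket has absolute value at most $\delta$ by the choice of $d_{j+1}$. The second has absolute value less than $\delta$ by Step 1.

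\textbf{Step 3.} \textit{The numbers $c_0$, $c_1$ and $\theta$.}

Put $n := (1 d_1 \ldots d_N)_2 - 1$ and
\begin{equation*}
  c_1 := \frac{\varepsilon N n}{\lambda}, \qquad c_0 := f(a) + \frac{\varepsilon N}{2} - c_1, \qquad \theta := \frac{a}{b-a} - 2n.
\end{equation*}
By (\ref{eq:nodes}) and (\ref{eq:walk}), the function $H(x) := c_0 + c_1 \sigma(x + 2n)$ satisfies
\begin{equation*}
  H(j/N) = g(0) + \delta s_j = g(j/N) - e_j, \quad j = 0, \ldots, N.
\end{equation*}
For $x \in [j/N, (j+1)/N]$, $0 \le j < N$, the value $H(x)$ lies between $H(j/N)$ and $H((j+1)/N)$, and each of these differs from $g(x)$ by less than $\delta + 2\delta = \varepsilon$. Taking $x = (t-a)/(b-a)$, we obtain (\ref{eq:main}).

\begin{remark}
For a Lipschitz function, the algorithm of \cite[Section 4]{GI} forms a Bernstein polynomial of degree of order $(L(b-a)/\varepsilon)^2$, rounds its coefficients, and locates the result in an enumeration built from continued fractions. Its authors point out that the resulting index can be too large to compute. The algorithm above uses $N$ values of $f$ and $N$ comparisons, with $N$ as in (\ref{eq:N}), and the index $n$ has at most $N + 1$ binary digits.
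\end{remark}

\begin{thebibliography}{99}

\bibitem{Beknazaryan}
A.~Beknazaryan, \emph{Neural networks with superexpressive activations and integer weights}, arXiv:2105.09917.

\bibitem{Birkhoff}
G.~D. Birkhoff, \emph{D\'emonstration d'un th\'eor\`eme \'el\'ementaire sur les fonctions enti\`eres}, C. R. Acad. Sci. Paris \textbf{189} (1929), 473--475.

\bibitem{Cheng}
Z.~Cheng, L.-L. Wang and Z.~Wang, \emph{Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity}, arXiv:2609.35628.

\bibitem{Cybenko}
G.~Cybenko, \emph{Approximation by superpositions of a sigmoidal function}, Math. Control Signals Systems \textbf{2} (1989), 303--314.

\bibitem{Funahashi}
K.~Funahashi, \emph{On the approximate realization of continuous mappings by neural networks}, Neural Networks \textbf{2} (1989), 183--192.

\bibitem{GI}
N.~J. Guliyev and V.~E. Ismailov, \emph{A single hidden layer feedforward network with only one neuron in the hidden layer can approximate any univariate function}, Neural Computation \textbf{28} (2016), 1289--1304; arXiv:1601.00013.

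\bibitem{GI2}
N.~J. Guliyev and V.~E. Ismailov, \emph{On the approximation by single hidden layer feedforward neural networks with fixed weights}, Neural Networks \textbf{98} (2018), 296--304.

\bibitem{GI3}
N.~J. Guliyev and V.~E. Ismailov, \emph{Approximation capability of two hidden layer feedforward neural networks with fixed weights}, Neurocomputing \textbf{316} (2018), 262--269.

\bibitem{Notes}
V.~E. Ismailov, \emph{Notes on ridge functions and neural networks}, arXiv:2005.14125.

\bibitem{Ismailov}
V.~E. Ismailov, \emph{Addressing common misinterpretations of KART and UAT in neural network literature}, arXiv:2408.16389.

\bibitem{Kolmogorov}
A.~N. Kolmogorov and V.~M. Tikhomirov, \emph{$\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces}, Uspekhi Mat. Nauk \textbf{14} (1959), no.~2, 3--86.

\bibitem{Leshno}
M.~Leshno, V.~Ya. Lin, A.~Pinkus and S.~Schocken, \emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function}, Neural Networks \textbf{6} (1993), 861--867.

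\bibitem{Maiorov}
V.~Maiorov and A.~Pinkus, \emph{Lower bounds for approximation by MLP neural networks}, Neurocomputing \textbf{25} (1999), 81--91.

\bibitem{Petersen}
P.~Petersen and J.~Zech, \emph{Mathematical theory of deep learning}, arXiv:2407.18384.

\bibitem{Yarotsky}
D.~Yarotsky, \emph{Elementary superexpressive activations}, Proceedings of the 38th International Conference on Machine Learning, 2021; arXiv:2102.10911.

\end{thebibliography}

\end{document}
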